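# MMD-Regularized Unbalanced Optimal Transport with Singular Plans: Sharp Rates and Root-$m$ Estimation in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the estimation of unbalanced optimal transport with Maximum Mean Discrepancy penalties (MMD-UOT) from $m$ samples. Manupriya, Nath and Jawanpuria restrict the transport plan to the samples and bound the error by $O(m^{-1/2})$ plus approximation terms, provided the optimal plan has a density. We show that no nonzero optimal plan has a density for the costs $|x-y|^p$ in dimension at least two, and we remove the assumption in two ways.

First, we determine the worst-case rate of their estimator. On closed $n$-dimensional manifolds, for smooth kernels and $0<p\le2$, the error is $O(m^{-1/2}+m^{-4p/((p+2)n)})$, and the second exponent is sharp whenever that term dominates.

Second, we give a finitely supported estimator with error $O(m^{-1/2})$ for all measures and all continuous costs. For power costs and analytic kernels in $\mathbb R^d$, such as the Gaussian kernel, it has $(d\log m)^{O(d)}$ atoms and takes time $m(d\log m)^{O(d)}$. Under the randomized Exponential Time Hypothesis, no estimator attains any polynomial rate in time $d^{o(d)}m^{O(1)}$.

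## 1 Introduction

Unbalanced optimal transport (UOT) compares two measures through a transport plan whose marginals are penalized rather than prescribed. Manupriya et al. (2024a) proposed the Maximum Mean Discrepancy (MMD) as the penalty. Replacing the two measures by their empirical versions then changes the optimal value by only $O(m^{-1/2})$, in any dimension.

The resulting problem still ranges over all plans on the domain, so those authors also restrict the plan to pairs of sample points. Their main estimation result (Theorem 4.10 there) bounds the error of this finite program by

$$O\Big(\frac{\lambda_1+\lambda_2}{\sqrt m}+\frac{A_c(\epsilon)}m+\epsilon\sigma\Big)\qquad\text{for every }\epsilon>0. \tag{1}$$

Here $\lambda_1,\lambda_2$ are the penalty weights, $\sigma$ is the mass of the optimal plan, and $A_c(\epsilon)$ is the smallest tensor-product RKHS norm of a uniform $\epsilon$-approximation of the cost. The theorem assumes that the measures have positive densities and that the *optimal plan* is absolutely continuous. Its proof also uses a bound on the density of that plan relative to the product of the two measures.

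This leaves three questions:

- How accurate is the sample-supported estimator when the optimal plan is singular?
- Does some finitely supported estimator attain $m^{-1/2}$ for all measures?
- How much computation does this rate require?

The singular case is the usual one: it covers the Euclidean and squared-Euclidean costs in every dimension above one. Our contributions are as follows.

- **A sharp rate for the sample-supported estimator.** If the plan has a square-integrable density, the last two terms of (1) can be deleted (Proposition 4.1). With no assumption on the plan, we find the worst-case exponent on closed $n$-manifolds (Theorem 4.2). Root-$m$ convergence is guaranteed exactly for $n\le2$ with the Euclidean cost, and exactly for $n\le4$ with its square.
- **Root-$m$ estimation for all measures.** Choosing the support adaptively gives the rate $m^{-1/2}$ on any compact metric space (Theorem 4.3). For analytic kernels in fixed dimension, the plan has polylogarithmically many atoms and is computed in near-linear time (Theorem 4.4).
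- **A matching computational lower bound.** The running time is at most $d^{O(d)}m^{1+\epsilon}$ for every fixed $\epsilon>0$. Under the randomized Exponential Time Hypothesis, the factor $d^{O(d)}$ cannot be improved to $d^{o(d)}$ (Theorem 4.5).

Table 1 compares the guarantees. All proofs are in Appendix B.

**Table 1.** Guarantees for the Gaussian kernel and the cost $|x-y|^p$, on the domains specified in each theorem.

| Result | Support | Condition on the plan | Error | Time |
|---|---|---|---|---|
| Manupriya et al. (2024a) | $m^2$ sample pairs | bounded density | (1) | $m^2$ per iteration |
| Theorem 4.2 | $m^2$ sample pairs | none | $m^{-1/2}+m^{-4p/((p+2)n)}$ | $m^2$ per iteration |
| Theorems 4.3, 4.4 | $(d\log m)^{O(d)}$ pairs | none | $m^{-1/2}$ | $m(d\log m)^{O(d)}$ in total |

## 2 Preliminaries

**Notations.** Let $\mathcal X$ be a compact metric space and $c\ge0$ a continuous cost on $\mathcal X^2$. A plan is a finite non-negative measure $\pi$ on $\mathcal X^2$, with marginals $\pi_1,\pi_2$. We write $|\nu|$ for the total variation norm of a measure, and $(f\oplus g)(x,y)=f(x)+g(y)$.

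The source and target measures $s_0,t_0$ have masses $\sigma_1,\sigma_2>0$. We observe independent samples $x_1,\dots,x_m\sim P=s_0/\sigma_1$ and $y_1,\dots,y_m\sim Q=t_0/\sigma_2$. The empirical measures are $\hat s_m=\frac{\sigma_1}m\sum_i\delta_{x_i}$ and $\hat t_m=\frac{\sigma_2}m\sum_j\delta_{y_j}$.

**Maximum Mean Discrepancy.** Let $k$ be a continuous kernel with $k(x,x)\le1$ and RKHS $\mathcal H_k$. For a signed measure $\nu$, put $\mu_k(\nu)=\int k(\cdot,x)\,d\nu(x)$ and $\|\nu\|_k=\|\mu_k(\nu)\|_k\le|\nu|$. We assume that $\mu_k$ is injective.

**MMD-UOT.** For $\lambda_1,\lambda_2>0$, define

$$J(\pi)=\int c\,d\pi+\lambda_1\|\pi_1-s_0\|_k+\lambda_2\|\pi_2-t_0\|_k,\qquad \mathcal U=\min_\pi J(\pi).$$

Set $\Lambda=\lambda_1+\lambda_2$ and $S=\lambda_1\sigma_1+\lambda_2\sigma_2$. Let $\kappa_0>0$ be the minimum of $\|\cdot\|_k$ over probability measures. Then $J(\pi)\ge\Lambda\kappa_0|\pi|-S$, so the sublevel sets of $J$ are weakly compact and an optimal plan $\pi^*$ exists. Since $J(0)\le S$,

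$$|\pi^*|\le 2S/(\Lambda\kappa_0). \tag{2}$$

**Duality.** Let $\mathcal G=\{(f,g):\|f\|_k\le\lambda_1,\ \|g\|_k\le\lambda_2\}$. Then $J(\pi)=\max_{\mathcal G}\mathcal L(\pi,f,g)$, where

$$\mathcal L(\pi,f,g)=\int f\,ds_0+\int g\,dt_0+\int(c-f\oplus g)\,d\pi .$$

For nonempty compact $K\subseteq\mathcal X^2$,

$$\min_{\operatorname{supp}\pi\subseteq K}J(\pi)=\max\Big\{\int f\,ds_0+\int g\,dt_0:\ (f,g)\in\mathcal G,\ f\oplus g\le c\text{ on }K\Big\}. \tag{3}$$

The case $K=\mathcal X^2$ is Theorem 4.1 of Manupriya et al. (2024a). Their argument applies to every $K$: $\mathcal L$ is continuous and affine in $\pi$ and in $(f,g)$, and $\mathcal G$ is convex and weakly compact, so the minimax theorem of Sion (1958) applies.

If $(f,g)$ is optimal for $K=\mathcal X^2$, its *slack* $h=c-f\oplus g\ge0$ satisfies

$$J(\pi)-\mathcal U\ge\int h\,d\pi\qquad\text{for every plan }\pi. \tag{4}$$

**The sample-supported estimator.** Define $\hat J$ and $\hat{\mathcal L}$ using $\hat s_m,\hat t_m$ in place of $s_0,t_0$. The estimator in (1) is the minimum $\hat{\mathcal U}_m$ of $\hat J$ over plans supported on $\{x_i\}\times\{y_j\}$.

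Put $\Delta=\lambda_1\|\hat s_m-s_0\|_k+\lambda_2\|\hat t_m-t_0\|_k$. The triangle inequality, a variance computation and McDiarmid's inequality give, respectively,

$$|\hat J-J|\le\Delta,\qquad \mathbb E\Delta\le\frac S{\sqrt m},\qquad \Pr\Big(\Delta>\frac{S(1+\sqrt{2\log(1/\delta)})}{\sqrt m}\Big)\le\delta. \tag{5}$$

## 3 Related Work

To our knowledge, (1) is the best available bound for a finitely supported estimator of $\mathcal U$. Nath and Jawanpuria (2020) treat a different formulation, based on kernel embeddings of plans. Manupriya et al. (2024b) construct sparse MMD-UOT plans within the sample grid and compare them with the discrete optimum. Andrade et al. (2026) study entropic UOT with divergence penalties.

By (3), restricting the support amounts to sampling the dual constraints. Still (2001) gives discretization rates for general semi-infinite programs, and Mohajerin Esfahani et al. (2015) treat independently sampled constraints. In Theorem 4.2 the constraints form a product of two samples, and the cost may be non-smooth on the diagonal. These two features determine the exponent. Our lower bound uses the stability of non-degenerate dual certificates, an idea from sparse deconvolution (Duval and Peyré, 2015).

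Vacher et al. (2021) point out that sampled inequalities exploit little of the smoothness of the potentials. They use sums of squares to obtain dimension-free exponents for quadratic transport between sufficiently smooth densities, at cost $\tilde O(\epsilon^{-4})$ for accuracy $\epsilon$. For MMD-UOT we obtain $\tilde O(\epsilon^{-2})$ with arbitrary measures.

Our algorithm combines known tools. Its outer loop is online gradient ascent (Zinkevich, 2003) against best responses. This scheme is closely related to conditional gradient methods (Bach, 2015), which Luise et al. (2019) used for free-support barycenters. The inner step follows Lee et al. (2019), who maximize Gaussian density estimates by polynomial approximation and the algorithm of Renegar (1992). For non-smooth kernels we add a subdivision of the kind used in fast multipole methods (Greengard and Rokhlin, 1987).

Altschuler and Boix-Adserà (2021, 2022) proved a similar contrast between fixed and growing dimension for Wasserstein barycenters. Grouping Boolean variables to obtain $d^{\Omega(d)}$ lower bounds is a standard device (Lokshtanov et al., 2018). We know of no earlier hardness result for estimating $\mathcal U$.

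## 4 Estimating MMD-UOT with Singular Plans

We first sharpen (1) and examine when its hypothesis holds.

**Proposition 4.1. (Plans with densities)**

(a) *If an optimal plan has a density $\eta\in L^2(P\otimes Q)$ with respect to $P\otimes Q$, then*

$$\mathbb E|\hat{\mathcal U}_m-\mathcal U|\le\big(S+\sqrt2\,\Lambda\|\eta\|_2\big)/\sqrt m .$$

*If $\eta$ is bounded, the error is $O\big((S+\Lambda\|\eta\|_\infty)\sqrt{\log(2/\delta)/m}\big)$ with probability at least $1-\delta$.*

(b) *If $\mathcal X\subset\mathbb R^d$ with $d\ge2$, and $c(x,y)=|x-y|^p$ with $p>0$, then every optimal plan is singular with respect to Lebesgue measure on $\mathbb R^{2d}$.*

The proof is in Appendix B.1. By (a), the regularity of the cost is irrelevant under the hypothesis of (1). By (b), that hypothesis excludes the standard costs unless the optimal plan is zero.

### 4.1 Sample-Supported Estimation

**Theorem 4.2. (Sharp rate on the samples)** *Let $c(x,y)=|x-y|^p$ with $0<p\le2$, let $n\ge1$, and put*

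$$\beta=\frac{4p}{(p+2)n}.$$

(a) *Let $\mathcal X\subset\mathbb R^d$ be a compact smooth $n$-dimensional submanifold without boundary, and let $k$ be smooth. If $P$ and $Q$ dominate a positive multiple of the volume measure, then*

$$\mathbb E|\hat{\mathcal U}_m-\mathcal U|\le Sm^{-1/2}+Cm^{-\beta},$$

*where $C$ is independent of $m$.*

(b) *Let $\mathcal X=\{(u,\xi)\in\mathbb R\times\mathbb R^n:u^2+4|\xi|^2=1\}$ and $k(x,y)=e^{-|x-y|^2/4}$. There are $\lambda_1,\lambda_2,C>0$ and measures $s_0,t_0$ with smooth positive densities such that, for all $m$,*

$$\mathbb E\,\hat{\mathcal U}_m-\mathcal U\ge C^{-1}m^{-\beta}-Sm^{-1/2}.$$

The proofs are in Appendices B.2 and B.3. Thus root-$m$ convergence holds throughout the class in (a) if and only if $n\le8p/(p+2)$. Beyond this threshold the worst-case rate is $m^{-4/(3n)}$ for the Euclidean cost and $m^{-2/n}$ for its square. The latter exponent is that of unregularized empirical transport (Manole and Niles-Weed, 2024).

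To interpret $\beta$, consider an atom of the optimal plan on the diagonal. Moving both of its endpoints by $r$ costs about $r^2$, and separating them by $\rho$ costs about $\rho^p$. A suitable sample pair exists once $m^2r^n\rho^n$ is of order one. Balancing the two costs gives $m^{-\beta}$.

### 4.2 Free-Support Estimation

By Theorem 4.2(b), a general root-$m$ guarantee requires changing the estimator. Algorithm 1 places each atom where the current dual constraint is most violated.

> **Algorithm 1.** The inputs are the samples and a bound $M$ on the mass of some optimal plan.
>
> Set $f_1=g_1=0$ and $\tau_i=\lambda_i/((M+\sigma_i)\sqrt m)$. For $l=1,\dots,m$:
>
> 1. Put $h_l=c-f_l\oplus g_l$. Find $z_l\in\mathcal X^2$ with $h_l(z_l)\le\min h_l+\Lambda/\sqrt m$.
> 2. Set $\nu^l=M\delta_{z_l}$ if $h_l(z_l)<0$, and $\nu^l=0$ otherwise.
> 3. Let $(f_{l+1},g_{l+1})$ be the projection onto $\mathcal G$ of $\big(f_l+\tau_1\mu_k(\hat s_m-\nu^l_1),\ g_l+\tau_2\mu_k(\hat t_m-\nu^l_2)\big)$.
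>
> Return $\tilde\pi=\frac1m\sum_l\nu^l$ and $\tilde{\mathcal U}_m=\hat J(\tilde\pi)$.

**Theorem 4.3. (Root-$m$ rate for all measures)** *Put $B=S+\Lambda M$. In the general setting of Section 2, the plan $\tilde\pi$ has at most $m$ atoms. With probability at least $1-\delta$,*

$$\max\big\{|\tilde{\mathcal U}_m-\mathcal U|,\ J(\tilde\pi)-\mathcal U\big\}\le\frac{B\big(6+2\sqrt{2\log(1/\delta)}\big)}{\sqrt m}. \tag{6}$$

The proof is in Appendix B.4. By (2), one may always take $M=2S/(\Lambda\kappa_0)$. For $k=e^{-|x-y|^2/2}$ on a subset of the unit ball, $\kappa_0\ge1/e$, so one can take $B\le7S$ in every dimension.

### 4.3 Computational Aspects

Step 1 is a non-convex problem, and solving it on a grid takes $m^{\Omega(d)}$ evaluations. We avoid this for two classes of kernels. Let $E_\varrho$ be the open ellipse in $\mathbb C$ with foci $\pm1$ whose semi-axes sum to $\varrho>1$.

- **(A) Analytic kernels.** Here $k$ is a kernel on $[-1,1]^d$ with $k(x,x)\le1$. In each of its $2d$ coordinates, with the others fixed, it extends holomorphically to $E_\varrho$ with modulus at most $A$. Gaussian and normalized inverse multiquadric kernels qualify, with $A,\varrho$ independent of $d$.
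- **(R) Radial kernels.** Here $k(x,y)=\int_0^\infty e^{-t|x-y|^2}d\nu(t)$ for a probability measure $\nu$, and $1-k(x,y)\le A|x-y|^\vartheta$ for some $\vartheta>0$. Laplace and Matérn kernels qualify.

We count arithmetic operations, comparisons, and evaluations of $k$ and of elementary functions. Implied constants may depend on $p,\lambda_1,\lambda_2,A,\varrho,\vartheta$, but not on $d$, $m$ or the measures.

**Theorem 4.4. (Near-linear time)** *Let $d\ge2$ and $m\ge3$. Let $\mathcal X\subset\mathbb R^d$ be the cube $[-1,1]^d$, the unit ball, the unit sphere, or the ellipsoid of Theorem 4.2(b). Let $c=|x-y|^p$ with $p>0$ rational. A value and a plan satisfying (6) can be computed deterministically from the samples:*

(a) *in class (A), with $m(d\log m)^{O(d)}$ operations and $(d\log m)^{O(d)}$ atoms;*

(b) *in class (R), with $m^3(d\log m)^{O(d)}$ operations and at most $m$ atoms.*

The proof is in Appendix B.5. For fixed $d$, the time in (a) is asymptotically smaller than that of writing down the cost matrix of $\hat{\mathcal U}_m$. Since $(\log m)^t\le(t/\epsilon)^tm^\epsilon$, it is also at most $d^{O(d)}m^{1+\epsilon}$ for each fixed $\epsilon>0$.

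The randomized Exponential Time Hypothesis (rETH; cf. Impagliazzo and Paturi, 2001) asserts that, for some $\epsilon_0>0$, no bounded-error algorithm decides 3-SAT on $N$ variables in time $O(2^{\epsilon_0N})$.

**Theorem 4.5. (Optimal dependence on the dimension)** *Let $\mathcal X$ be the unit sphere of $\mathbb R^d$, with $c=|x-y|$, $k=e^{-|x-y|^2/2}$ and $\lambda_1=\lambda_2=2$. Assume rETH and fix $a>0$. No randomized Turing machine with access to the digits of the samples has both of the following properties for all $d$, $m$ and all probability measures $s_0,t_0$:*

- *it runs in time $d^{o(d)}m^{O(1)}$;*
- *with probability at least $2/3$, it estimates $\mathcal U$ within $d^{o(d)}m^{-a}$.*

The proof is in Appendix B.6. In this setting, the upper bound for estimating $\mathcal U$ also holds in the Turing model (Remark B.3).

## 5 Conclusion

We removed the absolute continuity assumption from the estimation theory of MMD-UOT. The sample-supported estimator has a sharp dimension-dependent rate. An adaptive support gives the root-$m$ rate for all measures, in near-linear time for analytic kernels in fixed dimension, and the factor $d^{\Theta(d)}$ in the running time is necessary under rETH.

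The algorithm is a complexity result, and we make no claim about its practical speed. We have not determined the sharp sample-supported rate on domains with boundary, or whether near-linear time is possible in class (R).

## A Preliminaries

We use the following published results.

**Fact A.1** (Steinwart and Christmann, 2008, Corollary 4.36, applied in charts). For a smooth kernel on a compact smooth manifold, $\|f\|_{C^2}\le C\|f\|_k$ for all $f\in\mathcal H_k$.

**Fact A.2** (Trefethen, 2013, Theorems 8.2 and 15.2). Interpolation at the $D+1$ Chebyshev points of $[-1,1]$ has operator norm at most $1+\log(D+1)$ in the supremum norm. For a function holomorphic and bounded by $A$ on $E_\varrho$, its error is at most $4A\varrho^{-D}/(\varrho-1)$.

**Fact A.3** (Renegar, 1992, Theorem 1.1). Feasibility of $s$ polynomial equations and inequalities of degree at most $D\ge2$ in $v$ real variables can be decided with $(sD)^{O(v)}$ arithmetic operations and comparisons. For integer coefficients of $b$ bits, $b^{O(1)}(sD)^{O(v)}$ bit operations suffice.

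## B Proofs

Auxiliary notation is local to each subsection. In B.1–B.3, $C$ denotes constants independent of $m$, and $\mathcal U_m^\circ$ is the minimum of the population objective $J$ over sample-supported plans. By (5),

$$\mathcal U_m^\circ\ge\mathcal U,\qquad|\hat{\mathcal U}_m-\mathcal U_m^\circ|\le\Delta. \tag{7}$$

It therefore suffices to estimate $\mathcal U_m^\circ-\mathcal U$ in those subsections.

### B.1 Proof of Proposition 4.1

Let $(f,g)$ be optimal in (3) for $K=\mathcal X^2$, and put $E=\{f\oplus g=c\}$. By (4), every optimal plan is concentrated on $E$.

(a) Take $\eta=0$ off $E$. The plan $\hat\pi=m^{-2}\sum_{i,j}\eta(x_i,y_j)\delta_{(x_i,y_j)}$ has mean $\pi^*$, so $\mathbb E\int c\,d\hat\pi=\int c\,d\pi^*$.

The vector $\mu_k(\hat\pi_1-\pi_1^*)$ is an average of $m^2$ centred vectors, each with second moment at most $\|\eta\|_2^2$. Two of them are independent unless they share $i$ or $j$. Hence $\mathbb E\|\hat\pi_1-\pi_1^*\|_k^2\le2\|\eta\|_2^2/m$, and likewise for the second marginal. Therefore

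$$\mathbb E\,\mathcal U_m^\circ\le\mathbb EJ(\hat\pi)\le\mathcal U+\sqrt2\,\Lambda\|\eta\|_2/\sqrt m .$$

On $E$ we have $c\le\Lambda$. So if $\eta$ is bounded, changing one sample changes $J(\hat\pi)$ by at most $4\Lambda\|\eta\|_\infty/m$. McDiarmid's inequality, (5) and (7) give the tail bound.

(b) Suppose that $E$ has positive Lebesgue measure. By Fubini's theorem, $\int1_E(x,y)1_E(x',y)\,dy$ has a positive integral over $(x,x')$, and hence so does its square. Thus $\{x,x'\}\times\{y,y'\}\subseteq E$ for a set of quadruples of positive measure. On this set,

$$c(x,y)+c(x',y')-c(x,y')-c(x',y)=0.$$

The left side is real-analytic on the open set where $\{x,x'\}\cap\{y,y'\}=\emptyset$, which is connected because $d\ge2$. It is nonzero near any point with $x=y\ne x'=y'$. Its zero set is therefore null, a contradiction. ∎

### B.2 Proof of Theorem 4.2(a)

Let $V(x,y)$ be the supremum of $f(x)+g(y)-c(x,y)$ over those $(f,g)\in\mathcal G$ with $f\oplus g\le c$ at all sample pairs. Note that $V\le\Lambda$. For a dual optimizer $(f,g)$ of $\mathcal U_m^\circ$,

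$$\mathcal U_m^\circ=\mathcal L(\pi^*,f,g)+\int(f\oplus g-c)\,d\pi^*\le\mathcal U+\int V\,d\pi^*.$$

We show that $\mathbb EV(x,y)_+\le Cm^{-\beta}$ uniformly in $(x,y)$.

**Step 1: Coordinates.** There is $r_0\in(0,1]$ such that every pair $(x,y)$ admits local parametrizations $\varphi,\psi$ of $\mathcal X$, defined on the closed ball of radius $2r_0$ in $\mathbb R^n$, with

$$\varphi(0)=x,\qquad\psi(0)=y,\qquad\|\psi-\varphi\|_{C^2}\le C|x-y|.$$

Their $C^3$ norms are uniformly bounded above, and their Jacobians uniformly bounded below. To obtain them, fix a finite atlas. If $|x-y|$ is below a small fixed threshold, use two translates of one chart. Otherwise use any two charts, since the displayed inequality is then automatic.

Fix $z\in(0,r_0^2]$, and put $r=z^{1/2}$ and $\rho=z^{1/p}\le r$. For $|a|\le r$ and $|b|\le\rho$, define $T(a,b)=(\varphi(a),\psi(a+b))$.

**Step 2: A one-sided expansion of the cost.** We claim that some linear form $\ell$ satisfies

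$$c(T(a,b))\le c(x,y)+\ell(a,b)+Cz. \tag{8}$$

Put $w=y-x$ and $w'=\psi(a+b)-\varphi(a)$. Then

$$w'-w=\big[(\psi-\varphi)(a)-(\psi-\varphi)(0)\big]+\big[\psi(a+b)-\psi(a)\big].$$

This vector has length at most $C(|w|r+\rho)$. It differs from a linear function of $(a,b)$ by at most $C(|w|r^2+r\rho)$.

If $|w|\le\rho$, then $|w'|^p\le C\rho^p=Cz$, and we take $\ell=0$. If $|w|>\rho$, concavity of $t\mapsto t^{p/2}$ gives

$$|w'|^p\le|w|^p+\tfrac p2|w|^{p-2}\big(2w\cdot(w'-w)+|w'-w|^2\big).$$

The last term is at most a linear form plus

$$C|w|^{p-2}(|w|r+\rho)^2\le C(r^2+\rho^p)\le Cz.$$

This proves (8).

**Step 3: Reduction to a hitting event.** Let $(f,g)\in\mathcal G$. By Fact A.1, Taylor's theorem and (8), there is a linear form $\ell'$ with

$$(f\oplus g-c)(T(a,b))\ge(f\oplus g-c)(x,y)+\ell'(a,b)-Cz.$$

The form $\ell'$ is non-negative on one of the $4^n$ orthants $O$ of $\mathbb R^{2n}$. Hence $V(x,y)\le Cz$ whenever each of the deterministic sets

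$$E_O=T\big(O\cap\{|a|\le r,\ |b|\le\rho\}\big)$$

contains a sample pair.

**Step 4: The hitting probability.** Let $u$ and $v$ be the densities of $\varphi_\#\mathrm{Leb}$ and $\psi_\#\mathrm{Leb}$ with respect to $P$ and $Q$. Both are uniformly bounded, by the assumption on $P,Q$. For a block of $l$ samples from each measure, put

$$W=\sum_{i,j\le l}u(x_i)v(y_j)1_{E_O}(x_i,y_j).$$

Then $\mathbb EW=c_nl^2r^n\rho^n$ for a constant $c_n>0$. In the coordinates $\varphi,\psi$, all sections of $E_O$ in either direction have volume at most $C\rho^n$. Only summands sharing a sample are correlated, so

$$\operatorname{Var}W\le C(l^2+l^3\rho^n)r^n\rho^n.$$

Chebyshev's inequality gives

$$\Pr(W=0)\le\frac C{l^2r^n\rho^n}+\frac C{lr^n}.$$

Since $r^n\ge(r\rho)^{n/2}=z^{1/\beta}$, this is at most $1/2$ for $l=\lceil C_1z^{-1/\beta}\rceil$ with $C_1$ large. Using $\lfloor m/l\rfloor$ independent blocks, we obtain

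$$\Pr\big(V(x,y)>Cz\big)\le4^n2^{-\lfloor m/l\rfloor}\le C\exp(-mz^{1/\beta}/C).$$

Integrating over $z\le r_0^2$, and using $V\le\Lambda$ for the remaining tail, gives $\mathbb EV(x,y)_+\le Cm^{-\beta}$. ∎

### B.3 Proof of Theorem 4.2(b)

We construct an atomic instance whose optimal plans charge a non-degenerate point of the diagonal. We then smooth the two measures.

**Step 1: Potentials.** Let $o=(1,0)$, $k_\pm=k(\cdot,\pm o)$ and $Z=\{(o,o),(o,-o)\}$. For $y=(v,\xi)\in\mathcal X$ we have $|y\mp o|^2=2\mp2v-\frac34(1-v^2)$. Therefore

$$G(y):=\frac{k_+(y)+k_-(y)}{1+e^{-1}}=e^{3(1-v^2)/16}\,\frac{\cosh(v/2)}{\cosh(1/2)}\ge1+\frac{1-v^2}{16}.$$

The inequality uses $\log\cosh\frac12-\log\cosh\frac v2\le\frac{1-v^2}8$, which follows from $\tanh t\le t$ for $t\ge0$.

Also $1-k_+(x)\ge|x-o|^2/8$ and $\operatorname{dist}(y,\{\pm o\})^2\le2(1-v^2)$. Hence the smooth function $F(x,y)=G(y)-k_+(x)$ vanishes on $Z$ and satisfies

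$$F\ge\operatorname{dist}(\cdot,Z)^2/32.$$

Let $\bar g=2^p(k_--e^{-1}k_+)/(1-e^{-2})$, so that $\bar g(o)=0$ and $\bar g(-o)=2^p$. For $\alpha>0$, define

$$f^0=\alpha k_+,\qquad g^0=\bar g-\alpha G=:b_+k_++b_-k_-.$$

Note that $b_+<0$. The slack is $h^0(x,y)=c(x,y)-\bar g(y)+\alpha F(x,y)$.

Use $\xi$ as a chart near $\pm o$. The reflection $\xi\mapsto-\xi$ preserves $\mathcal X$, $k$ and $c$, and a smooth invariant function has zero differential at its fixed points. Consequently $\bar g(y)=O(|y-o|^2)$ near $o$, and $c(x,y)-\bar g(y)=O(\operatorname{dist}((x,y),Z)^2)$ near $(o,-o)$. Since $c\ge0$, it follows that $c(x,y)-\bar g(y)\ge-C\operatorname{dist}((x,y),Z)^2$ everywhere.

We can therefore fix $\alpha$ so large that:

1. $h^0\ge0$, and its zero set is exactly $Z$;
2. the Hessian of $-(f^0\oplus g^0)$ at $(o,o)$ is positive definite.

**Step 2: An atomic instance.** Take $\lambda_1=\|f^0\|_k$, $\lambda_2=\|g^0\|_k$ and $A>|b_+|+|b_-|$. Define

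$$\pi^0=A(\delta_{(o,o)}+\delta_{(o,-o)}),\qquad s^0=\pi_1^0+\alpha\delta_o,\qquad t^0=\pi_2^0+b_+\delta_o+b_-\delta_{-o}.$$

These measures are non-negative. Write $J^0$ and $\mathcal U^0$ for the objective and value of the instance $(s^0,t^0)$. Every dual-feasible $(f,g)$ satisfies

$$\begin{aligned}\int f\,ds^0+\int g\,dt^0&\le\int c\,d\pi^0+\langle f,f^0\rangle+\langle g,g^0\rangle\\&\le\int c\,d\pi^0+\lambda_1^2+\lambda_2^2-\tfrac12\|f-f^0\|_k^2-\tfrac12\|g-g^0\|_k^2.\end{aligned} \tag{9}$$

Equality holds at $(f^0,g^0)$, which is thus optimal.

Let $\pi$ minimize $J^0$. By (4), it is concentrated on $Z$. Moreover, $(f^0,g^0)$ maximizes the Lagrangian at $\pi$. By the equality case of Cauchy–Schwarz, $\mu_k(t^0-\pi_2)$ is a non-negative multiple of $g^0$. Injectivity of $\mu_k$ and $b_+<0$ now give

$$\pi(\{(o,o)\})=\pi_2(\{o\})\ge t^0(\{o\})>0. \tag{10}$$

**Step 3: Smoothing.** Choose reflection-invariant measures $s^\epsilon,t^\epsilon$ with smooth positive densities that converge weakly to $s^0,t^0$ as $\epsilon\to0$. They also converge in $\|\cdot\|_k$, so the primal and dual objectives converge uniformly.

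By averaging, choose reflection-invariant dual optimizers $(f^\epsilon,g^\epsilon)$. By (9) they converge to $(f^0,g^0)$ in $\mathcal H_k$, and hence in $C^2$ by Fact A.1.

For small $\epsilon$, the function $-(f^\epsilon\oplus g^\epsilon)$ is therefore uniformly strongly convex, in the chart, on a fixed open neighbourhood $\Omega$ of $(o,o)$. At $(o,o)$ its gradient vanishes by symmetry, and its value is non-negative by feasibility. So there is $\gamma>0$, independent of small $\epsilon$, such that the slack satisfies

$$h^\epsilon(x,y)\ge\gamma\big(|x-o|^2+|x-y|^p\big)\quad\text{on }\Omega. \tag{11}$$

There is also $\kappa>0$ such that $J^0(\pi)\le\mathcal U^0+2\kappa$ implies $\pi(\Omega)\ge\kappa$. Otherwise, compactness of the sublevel sets and the portmanteau theorem would give a minimizer with $\pi(\Omega)=0$, contrary to (10).

Fix $\epsilon$ so small that (11) holds and $\sup|J^\epsilon-J^0|\le\kappa/2$. Set $(s_0,t_0)=(s^\epsilon,t^\epsilon)$. For this instance, $J(\pi)\le\mathcal U+\kappa$ implies $\pi(\Omega)\ge\kappa$.

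**Step 4: Sampling.** By (4) and (11),

$$\mathcal U_m^\circ-\mathcal U\ge\kappa\min(1,\gamma Y),\qquad Y=\min_{i,j}\big(|x_i-o|^2+|x_i-y_j|^p\big).$$

The densities are bounded, so a union bound gives

$$\Pr(Y\le z)\le Cm^2z^{n/2+n/p}=Cm^2z^{2/\beta}.$$

Thus $Y\ge m^{-\beta}/C$ with probability at least $1/2$. Taking expectations and applying (5) and (7) proves the claim. ∎

### B.4 Proof of Theorem 4.3

**Lemma B.1.** *For any continuous kernel with $k(x,x)\le1$, whether or not $\mu_k$ is injective, Algorithm 1 satisfies $|\tilde\pi|\le M$ and*

$$\hat J(\tilde\pi)\le\min_{|\pi|\le M}\hat J(\pi)+2B/\sqrt m .$$

*Proof.* The mass bound is immediate. Put $v_l=\mu_k(\hat s_m-\nu_1^l)$, so that $\|v_l\|_k\le M+\sigma_1$. Let $(f,g)\in\mathcal G$. Projection is non-expansive, so

$$2\tau_1\langle f-f_l,v_l\rangle\le\|f-f_l\|_k^2-\|f-f_{l+1}\|_k^2+\tau_1^2(M+\sigma_1)^2. \tag{12}$$

Summing over $l$ gives $\sum_l\langle f-f_l,v_l\rangle\le\lambda_1(M+\sigma_1)\sqrt m$. The analogous bound holds for $g$. Hence

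$$\hat J(\tilde\pi)=\max_{\mathcal G}\frac1m\sum_l\hat{\mathcal L}(\nu^l,f,g)\le\frac1m\sum_l\hat{\mathcal L}(\nu^l,f_l,g_l)+\frac B{\sqrt m}.$$

If $|\pi|\le M$, Steps 1 and 2 give

$$\int h_l\,d\nu^l=M\min(0,h_l(z_l))\le\int h_l\,d\pi+M\Lambda/\sqrt m .$$

So $\hat{\mathcal L}(\nu^l,f_l,g_l)\le\hat J(\pi)+B/\sqrt m$ for every $l$. ∎

Apply the lemma with an optimal plan of mass at most $M$. By (5),

$$\mathcal U-\Delta\le\tilde{\mathcal U}_m\le\mathcal U+\Delta+\frac{2B}{\sqrt m},\qquad J(\tilde\pi)\le\mathcal U+2\Delta+\frac{2B}{\sqrt m}.$$

The tail bound in (5) and $S\le B$ give (6). ∎

### B.5 Proof of Theorem 4.4

Write $\Phi$ for any quantity bounded by $(d\log m)^{O(d)}$.

**Lemma B.2.** *Let $I,I'\subseteq[-1,1]^d$ be closed cubes meeting $\mathcal X$. Let $F,F'$ be polynomials of degree $(d\log m)^{O(1)}$, bounded by $2\Lambda$ on $I,I'$ respectively. Let $\zeta,r\ge(dm)^{-O(1)}$. With $\Phi$ operations one can compute the minimum of $c-F\oplus F'$ on $(I\cap\mathcal X)\times(I'\cap\mathcal X)$ within $\zeta$, and find a point of $\mathcal X^2$ within distance $r$ of a $\zeta$-minimizer.*

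*Proof.* Write $p=a/b$ with $a,b$ positive integers. Represent the cost by a variable $w\ge0$ with $w^{2b}=|x-y|^{2a}$. Each sublevel set is then described by $O(d)$ polynomial conditions in $2d+1$ variables. Fact A.3 tests it for emptiness with $\Phi$ operations.

Bisection finds a feasible level within $\zeta$ of the minimum. Next, halve the coordinate ranges repeatedly, each time keeping a box that meets this sublevel set. After $O(d\log(dm))$ tests, the centre of the box is within $r/3$ of a $\zeta$-minimizer. If either component of the centre lies outside $\mathcal X$, rescale it radially onto $\mathcal X$. On the listed domains this at most triples its distance from any point of $\mathcal X$. ∎

**Proof of (a).** Interpolate $k$ at $D+1$ Chebyshev points in each of its $2d$ coordinates. Telescoping over the coordinates and using Fact A.2, the interpolant $k_D$ satisfies

$$\|k-k_D\|_\infty\le2d\,(1+\log(D+1))^{2d}\,\frac{4A\varrho^{-D}}{\varrho-1}\le\frac1{2m}$$

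for some $D=O(d^2+\log m)$. Put $k'=k_D/(1+\frac1{2m})$. Then

$$k'(x,y)=\ell(x)^\top G\,\ell(y),$$

where $\ell$ lists the $N=(D+1)^d\le\Phi$ tensor Lagrange polynomials and $G$ is a positive multiple of a Gram matrix of $k$. Thus $k'$ is a kernel on the cube, with $k'(x,x)\le1$ and $\|k-k'\|_\infty\le1/m$.

For every signed measure $\nu$ it follows that $\big|\|\nu\|_k^2-\|\nu\|_{k'}^2\big|\le|\nu|^2/m$, and so $\big|\|\nu\|_k-\|\nu\|_{k'}\big|\le|\nu|/\sqrt m$. The empirical objective $\hat J'$ for $k'$ therefore satisfies

$$|\hat J'(\pi)-\hat J(\pi)|\le B/\sqrt m\qquad\text{whenever }|\pi|\le M. \tag{13}$$

Run Algorithm 1 with $k'$. Store each iterate as $\ell^\top Ga$ with $a\in\mathbb R^N$; its squared norm is $a^\top Ga$. The two empirical embeddings cost $m\Phi$ operations once, and each update costs $\Phi$.

The iterates are bounded by $\Lambda$ on the cube and have degree at most $D$ in each variable. By Markov's polynomial inequality they are $\Lambda\sqrt d\,D^2$-Lipschitz. The cost is Hölder continuous with constant $d^{O(1)}$. Hence Lemma B.2, with small enough $\zeta$ and $r$, implements Step 1 with $\Phi$ operations.

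The mass and the objective $\hat J'$ depend on a plan only through

$$\int\big(1,c(x,y),\ell(x),\ell(y)\big)\,d\pi\in\mathbb R^{2N+2}.$$

Among any $2N+3$ atoms, the vectors under the integral are linearly dependent. Moving the weights along such a dependence removes an atom while preserving the integral and non-negativity. This is Carathéodory's reduction, and it costs $O(N^3)$ operations per atom. We thus obtain a plan $\tilde\pi$ with at most $2N+2$ atoms, and report $\tilde{\mathcal U}_m=\hat J'(\tilde\pi)$.

Lemma B.1, (13) and (5) give

$$|\tilde{\mathcal U}_m-\mathcal U|\le\Delta+3B/\sqrt m,\qquad J(\tilde\pi)\le\mathcal U+2\Delta+4B/\sqrt m,$$

which imply (6).

**Proof of (b).** Run Algorithm 1 with $k$ itself. Each $f_l$ has the form $\sum_ia_ik(\cdot,w_i)$ with at most $2m$ centres. Projection only shrinks the coefficients, so $\sum_i|a_i|\le\lambda_1\sqrt m$. The analogous statement holds for $g_l$. Updates and norms cost $m^2\Phi$ operations per iteration, so it remains to implement Step 1.

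Define $r_1$ by $A(2r_1)^\vartheta=1/(8m)$. Starting from $[-1,1]^d$, subdivide a dyadic cube $I$ whenever $\operatorname{diam}I>r_1$ and some centre is at distance less than $\operatorname{diam}I$ from $I$. There are $O(\log(dm))$ levels, and each centre causes $d^{O(d)}$ subdivisions per level. Thus there are at most $m\Phi$ leaves.

On a leaf $I$, each $k(\cdot,w_i)$ is within $1/(8m)$ of a polynomial of degree $O(\log m)$. To see this, put $t=\operatorname{dist}(w_i,I)$.

- If $t<\operatorname{diam}I$, then $|x-w_i|\le2r_1$ on $I$, and the constant $1$ suffices.
- Otherwise $|x-w_i|^2\in[t^2,4t^2]$ on $I$. The function $z\mapsto\int e^{-sz}d\nu(s)$ is holomorphic and bounded by $1$ on the right half-plane. This half-plane contains the image of $E_3$ under the affine map from $[-1,1]$ to $[t^2,4t^2]$. Fact A.2 gives a polynomial of degree $D$ in $|x-w_i|^2$ with error at most $2\cdot3^{-D}$.

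Summing over the centres, with $m^2\Phi$ operations in all, gives a piecewise polynomial approximation of $f_l\oplus g_l$ within $\Lambda/(8\sqrt m)$. Discard the leaves that miss $\mathcal X$, using Fact A.3. Apply Lemma B.2 with $\zeta=\Lambda/(8\sqrt m)$ to every remaining pair of leaves, and keep the pair with the smallest computed value.

The returned point is within $r$ of a $5\Lambda/(8\sqrt m)$-minimizer of $h_l$. Every $f\in\mathcal H_k$ satisfies $|f(x)-f(x')|\le\sqrt{2A}\,\|f\|_k|x-x'|^{\vartheta/2}$. Hence some $r=(dm)^{-O(1)}$ meets the tolerance of Step 1. Each iteration costs $m^2\Phi$ operations, and Theorem 4.3 applies. ∎

**Remark B.3. (Finite precision)** In the setting of Theorem 4.5, the value in (a) can be computed with $m\Phi$ bit operations, with a larger absolute constant in (6).

Round the samples, the coefficients of $\ell$ and a square root of $G$ to $\Phi$ bits. This preserves positive semidefiniteness and, up to constants, (13). Take the $z_l$ to be rational points of the sphere, using stereographic coordinates. Round each iterate to $\Phi$ bits, within its ball and with norm error at most $\lambda_i/m$. This adds at most $4\lambda_i^2/m$ to the right side of (12), so it at most triples the summed bound. Every call to Fact A.3 now has coefficients of $\Phi$ bits. The Carathéodory step is not needed for the value.

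### B.6 Proof of Theorem 4.5

We encode a formula in a function $w$ with $\|w\|_k=2$ that is $1$-Lipschitz exactly when the formula is unsatisfiable. We then choose the measures so that $\mathcal U$ detects this property.

**Step 1: Polynomials in the RKHS.** On the sphere, $k(x,y)=e^{x\cdot y-1}$. Let $\omega$ be the uniform probability measure, and put $D_j=d(d+2)\cdots(d+2j-2)$, with $D_0=1$. The standard Gaussian mean of a homogeneous polynomial of degree $2j$ is $D_j$ times its $\omega$-mean.

If $Y$ is harmonic and homogeneous of degree $j$, and $Z$ is standard Gaussian, then

$$\mathbb E[Y(Z)e^{x\cdot Z}]=e^{|x|^2/2}\,\mathbb EY(Z+x)=e^{|x|^2/2}Y(x).$$

Comparing homogeneous parts in $x$ gives the classical Funk–Hecke eigenvalues:

$$\mu_k(Y\omega)=\chi_jY,\qquad\chi_j=e^{-1}\sum_{l\ge0}\frac1{2^l\,l!\,D_{j+l}}\in\Big[\frac1{eD_j},\frac1{D_j}\Big].$$

So a polynomial $w$ on the sphere with harmonic components $w^{(j)}$ satisfies

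$$w=\mu_k(\phi\,\omega),\quad\text{where }\phi=\sum_j\frac{w^{(j)}}{\chi_j},\qquad\|w\|_k^2=\sum_j\frac{\|w^{(j)}\|_{L^2(\omega)}^2}{\chi_j}. \tag{14}$$

**Step 2: Encoding the formula.** Take a 3-SAT formula with $N$ variables and $O(N^3)$ distinct clauses, where $N$ is large. Put

$$b=\lfloor\tfrac14\log_2N\rfloor,\qquad q=2^b,\qquad d=\lceil N/b\rceil+1,\qquad L=q^2.$$

Then $d\log d=O(N)$ and $N^{O(L)}=2^{o(N)}$. Grouping the variables in blocks of $b$ encodes assignments as points $v\in\{0,\dots,q-1\}^{d-1}$.

For each literal, take the polynomial of degree less than $q$ in the relevant coordinate that equals $1$ at grid values making the literal false, and $0$ at the others. By the Lagrange formula, its derivative is bounded by $q^q$ on $[-1,q]$. For a clause $K$, let $R_K$ be the product of these polynomials over its literals. Define

$$R(v)=\sum_i\prod_{j=0}^{q-1}(v_i-j)^2+\sum_KR_K(v)^2,\qquad\gamma=(2q)^{-2q}.$$

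A satisfying assignment is a zero of $R$. If the formula is unsatisfiable, then $R\ge\gamma$ on all of $\mathbb R^{d-1}$, by the following two cases.

- If some $v_i$ is at distance at least $q^{-q}/2$ from the grid, its term in the first sum is at least $\big(\frac12q^{-q}2^{-(q-1)}\big)^2=\gamma$.
- Otherwise, the nearest grid point violates some clause $K$. Each factor of $R_K(v)$ is at least $1/2$, so $R(v)\ge1/64\ge\gamma$.

**Step 3: The function $w$.** Write $x=(x_0,u)\in\mathbb R\times\mathbb R^{d-1}$, and set $\Pi(u)=\gamma/2-R(qdu)$. This polynomial has degree at most $6q$, and its coefficients have absolute sum $N^{O(q)}$. By (14), for a large absolute constant $C$, the number $H=N^{Cq}$ bounds $\|x_0\Pi\|_k$, and also bounds $|\Pi|$ and $|\nabla\Pi|$ on the unit ball. Put

$$\eta=\frac\gamma{4H^2},\qquad\theta=\frac{\eta\gamma}4=\eta^2H^2=N^{-O(q)},\qquad w_0(x)=x_0\big(1+\eta\Pi(u)\big).$$

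Since $\|x_0\|_k^2=1/(d\chi_1)\le e$, we have $\|w_0\|_k\le\sqrt e+\frac14<2$.

If the formula is unsatisfiable, then $0\le1+\eta\Pi\le1-2\theta$ on the unit ball. Hence, on that ball,

$$|\nabla w_0|^2\le(1-2\theta)^2+\theta\le(1-\theta)^2 .$$

If it is satisfiable, then $\Pi(u^*)=\gamma/2$ for some $u^*$ with $|u^*|\le1/2$. The points $x^\pm=(\pm\sqrt{1-|u^*|^2},u^*)$ satisfy $|x^+-x^-|\ge1$ and

$$w_0(x^+)-w_0(x^-)=(1+2\theta)|x^+-x^-|.$$

We now raise the RKHS norm to $2$ with little change in the Lipschitz constant. The polynomial $Y=x_0\operatorname{Re}\big((u_1+iu_2)^{L-1}\big)$ is harmonic and homogeneous of degree $L>6q+1$. It is therefore orthogonal to $w_0$ in $\mathcal H_k$. On the unit ball $|\nabla Y|\le L$, whereas

$$\|Y\|_k^2\ge D_L\|Y\|_{L^2(\omega)}^2=\mathbb EY(Z)^2=2^{L-2}(L-1)!.$$

Define

$$w=w_0+\sqrt{4-\|w_0\|_k^2}\;\frac Y{\|Y\|_k}.$$

Then $\|w\|_k=2$. The added term has Lipschitz constant at most $2L/\sqrt{(L-1)!}$. This is at most $\theta$ for large $N$, since $L=q^2$ and $\log(1/\theta)=O(q\log q)$. Thus $w$ is $1$-Lipschitz in the unsatisfiable case. In the satisfiable case,

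$$w(x^+)-w(x^-)\ge|x^+-x^-|+\theta. \tag{15}$$

**Step 4: The measures.** Let $\phi$ correspond to $w$ in (14). It is odd in $x_0$, and $\|\phi\|_{L^2(\omega)}\le2eD_L$. It lies in a rotation-invariant space of dimension at most $(d+1)^L$, so

$$\|\phi\|_\infty\le(d+1)^{L/2}\|\phi\|_{L^2(\omega)}\le N^{O(L)}.$$

Choose $\tau=N^{-C'L}$, with $C'$ a large absolute constant, so that $|\tau\phi|\le1/2$. The probability measures

$$s_0=(1+\tau\phi)\,\omega,\qquad t_0=\omega$$

satisfy $\int f\,d(s_0-t_0)=\tau\langle f,w\rangle$ for all $f\in\mathcal H_k$.

If the formula is unsatisfiable, $(w,-w)$ is feasible in (3). Hence $\mathcal U\ge4\tau$.

Suppose it is satisfiable. Write $\mathcal U=\tau(4-\zeta)$, and let $(f,g)$ be a dual optimizer. The constraint on the diagonal gives $f+g\le0$. Hence both $\langle f,w\rangle$ and $-\langle g,w\rangle$ are at least $4-\zeta$. As $f$, $g$ and $w$ have norm at most $2$, we get $\|f-w\|_k^2\le2\zeta$ and $\|g+w\|_k^2\le2\zeta$. By (15),

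$$|x^+-x^-|\ge f(x^+)+g(x^-)\ge|x^+-x^-|+\theta-2\sqrt{2\zeta}.$$

Therefore $\mathcal U\le4\tau-\Gamma$, where $\Gamma=\tau\theta^2/8=2^{-o(N)}$.

**Step 5: The reduction.** The moments of $\omega$ are rational. So the harmonic components of $w_0$ and their squared $L^2$ norms can be computed by rational linear algebra in dimension at most $(d+1)^L=2^{o(N)}$. Together with the series for $\chi_j$, this evaluates $\tau\phi$ to polynomially many bits in time $2^{o(N)}$.

The density $1+\tau\phi$ lies in $[\frac12,\frac32]$. By Bernstein's inequality on great circles, it is $O(L)$-Lipschitz. Run $O(N)$ rounds of rejection sampling at $O(N)$ bits of precision, and round the output to a rational point of the sphere. Do the same for $t_0$. In time $2^{o(N)}$ per draw, this samples from probability measures $s',t'$ within $1$-Wasserstein distance $2^{-N}$ of $s_0,t_0$. Since $\|\delta_x-\delta_y\|_k\le|x-y|$, passing to $s',t'$ changes $\mathcal U$ by at most $4\cdot2^{-N}=o(\Gamma)$.

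Suppose the estimator in the theorem exists, and fix $\epsilon>0$. Run it on $m=\lceil2^{\epsilon N}\rceil$ samples from each of $s'$ and $t'$. Since $d^{o(d)}=2^{o(N)}$, with probability at least $2/3$ its error is at most $2^{o(N)-a\epsilon N}=o(\Gamma)$. Comparing its output with $4\tau-\Gamma/2$ therefore decides satisfiability.

The total time is $2^{O(\epsilon N)+o(N)}$, where the implied constant does not depend on $\epsilon$. For small $\epsilon$ this contradicts rETH. ∎
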